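# Frequency Resolution of Stable Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral Lipschitz filters make a graph neural network (GNN) stable to relative perturbations of the graph, but they treat nearby large eigenvalues almost identically. The accepted remedy is that nonlinearities move energy to small eigenvalues, where stable filters are sharp. We ask how much resolution this buys, and answer the question on periodic grids of prime side. On a cycle with $N$ nodes, consider GNNs with $L$ graph convolutions, nonexpansive layers and unlimited width. The largest margin by which they separate a fixed fraction of the Fourier modes has exact order $N^{-1/2-1/(2L)}$. Every layer therefore gives a polynomial gain, and no fixed depth reaches $N^{-1/2}$. On grids of dimension $D\ge3$, the margin is $O(1/N)$ for one layer and has exact order $N^{-1/D}$ for every $L\ge2$. The same holds for $D=2$ up to logarithmic factors.

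## I. Introduction

A convolutional filter that is stable to dilations cannot be narrow at high frequencies. Scattering transforms [1], [2] work around this by placing a modulus between wavelet filters. The modulus turns fine spectral structure into a slowly varying envelope, which the next wavelet can analyze. In audio, for instance, the second layer measures the interval between two simultaneous tones [3].

Gama, Bruna and Ribeiro [4] carried this picture over to graphs. They proved that GNNs with integral Lipschitz filters are stable to relative perturbations of the shift operator. They observed that such filters cannot tell apart eigenvectors with nearby large eigenvalues, and argued that a GNN can, because its nonlinearities spill energy toward small eigenvalues. The stability half of this explanation is a theorem. The other half is an illustration, and it does not say how far apart a stable GNN can place the eigenvectors.

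The main contribution of this paper is to determine that distance on periodic grids. Let $m_L(N)$ be the largest margin by which one stable GNN of depth $L$ separates a fixed fraction of the Fourier modes from one another. Thms. 1 and 2 give the following orders.

| Graph with $N$ nodes | $L=1$ | $L\ge2$ |
|---|---|---|
| Cycle | $N^{-1}$ | $N^{-1/2-1/(2L)}$ |
| Grid, $D=2$ | at most $N^{-1}$ | $N^{-1/2}$, within a factor $(\log N)^L$ |
| Grid, $D\ge3$ | at most $N^{-1}$ | $N^{-1/D}$ |

On the cycle, the exponents are $1,\frac34,\frac23,\frac58,\dots$ The mechanism is arithmetic. A nonlinearity creates harmonics of a frequency $\omega$, and the $k$th harmonic aliases to a small eigenvalue when $\omega$ is close to a fraction with denominator $k$. An optimal network uses each layer to find a better rational approximation of $\omega$.

The closest earlier work is by Pfrommer, Gama and Ribeiro [5]. They give conditions under which a single-layer GNN discriminates more pairs of signals than its filter bank. Their criterion is whether a low-frequency component is nonzero, so it provides no margin. Frequency mixing is invoked in the same qualitative way in [6], [7]. The beats studied in [3], [8] need two simultaneous tones, whereas we consider one. More recently, [9] describes which irreducible representations an activation can couple, and [10] proves approximation floors for linear graph filters on periodic lattices. We know of no earlier sharp rate for the discriminability of stable GNNs.

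Several ingredients have precedents. A nonexpansive network inherits the insensitivity of its input to shifts, as used in [11]. Our averaging over Farey fractions is in the spirit of Gallagher's proof of the large sieve [12]. Locating a frequency one digit at a time is familiar from sparse Fourier algorithms [13].

Sec. II sets up the problem and treats linear filters (Prop. 1). Sec. III bounds the harmonics that a GNN can generate (Prop. 2) and states the results for cycles (Thm. 1) and grids (Thm. 2). Sec. IV interprets them and Sec. V concludes. The main proofs are in the appendices.

## II. Frequency Resolution of Graph Filters

Let $n$ be an odd prime. Let $S$ be the Laplacian of the periodic grid $\mathbb Z_n^D$, which has $N=n^D$ nodes and spectrum in $[0,4D]$. The case $D=1$ is the cycle. A signal $X$ assigns a feature vector $X(v)\in\mathbb R^F$ to each node, and $\|X\|^2=\frac1N\sum_v|X(v)|^2$. We write $|\cdot|$ for the Euclidean norm and $\langle y\rangle$ for the distance from $y$ to $\mathbb Z^D$. Matrices carry the operator norm.

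Throughout, we fix $D$, a depth $L$, a constant $C>0$ and a fraction $\rho\in(0,1)$. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on these four parameters, and $n$ is large in terms of them.

### A. Integral Lipschitz Filter Banks

A filter bank is described by a real matrix of frequency responses $H(\lambda)=[h^{fg}(\lambda)]$. It acts on features by $[H(S)X]^f=\sum_g h^{fg}(S)X^g$. The following is the matrix form of [4, Def. 4].

**Definition 1 (Integral Lipschitz bank).** The bank $H$ is $C$-integral Lipschitz if, for all $\lambda,\lambda'\in[0,4D]$,
$$\|H(\lambda)\|\le1,\qquad \frac{\lambda+\lambda'}2\,\|H(\lambda)-H(\lambda')\|\le C|\lambda-\lambda'|.\tag{1}$$

### B. Tones Modulo Permutation

For a frequency $\omega\in\mathcal F=(n^{-1}\mathbb Z/\mathbb Z)^D$, the *tone* $x_\omega(v)=\cos(2\pi\,\omega\cdot v)$ is an eigenvector of $S$ with eigenvalue
$$\lambda(\omega)=\sum_{i=1}^D4\sin^2(\pi\omega_i).$$
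Changing signs or permuting coordinates of $\omega$ amounts to a graph automorphism. We therefore work with
$$\mathcal T=\{\omega\in\mathcal F:\ 0<\omega_1<\dots<\omega_D<1/2\},\qquad |\mathcal T|\asymp N .$$

For $\omega\ne0$, the *phase* $\theta=2\pi\,\omega\cdot v$ takes each value in $\Theta=(2\pi/n)\mathbb Z/2\pi\mathbb Z$ exactly $N/n$ times. Any two such tones are thus permutations of each other. An architecture that ignores node labels can distinguish them only by using the graph. Accordingly, we compare outputs by $d(X,Y)=\min_P\|X-PY\|$, where $P$ ranges over node permutations.

**Proposition 1 (Resolution of filter banks).** *Every $\mathcal A\subseteq\mathcal T$ with $|\mathcal A|\ge\rho|\mathcal T|$ contains distinct $\omega,\nu$ such that $d(H(S)x_\omega,H(S)x_\nu)\lesssim1/N$ for all $C$-integral Lipschitz banks $H$.*

*Proof.* Matching nodes of equal phase bounds the distance by $\|H(\lambda(\omega))-H(\lambda(\nu))\|$. Since $\lambda(\omega)\ge16|\omega|^2$ on $\mathcal T$, at least half of $\mathcal A$ has $\lambda(\omega)\gtrsim1$. Two of these frequencies have eigenvalues within $O(1/N)$ of each other. Apply (1). ∎

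## III. Frequency Resolution of Graph Neural Networks

**Definition 2 (Stable GNN).** A network in $\mathcal N(L,C)$ computes
$$X_0=x,\qquad X_\ell=\sigma_\ell\big(H_\ell(S)X_{\ell-1}\big),\qquad \Phi(S,x)=X_L .$$
Each $H_\ell$ is a $C$-integral Lipschitz bank. Each $\sigma_\ell$ is a 1-Lipschitz map between Euclidean feature spaces, with $\sigma_\ell(0)=0$, applied separately at every node. The numbers of features are arbitrary.

**Definition 3 (Margin).** Let $\mu(\omega)=\frac1N\sum_v\Phi(S,x_\omega)(v)$ be the pooled output. The optimal margin is
$$m_L(N)=\sup_{\Phi\in\mathcal N(L,C)}\ \max_{\substack{\mathcal A\subseteq\mathcal T\\ |\mathcal A|\ge\rho|\mathcal T|}}\ \min_{\substack{\omega,\nu\in\mathcal A\\ \omega\ne\nu}}|\mu(\omega)-\mu(\nu)| .$$

**Remark 1 (Architecture).** A margin is meaningful only once the gain is normalized. The networks of [4] enter $\mathcal N(L,C)$ when each $F'\times F$ bank is divided by $\sqrt{FF'}$ and the nonlinearities are rescaled to match. This divides the output by $F^{L-1}$, the width factor in their stability bound [4, Thm. 4]. Our class is larger than theirs because $\sigma_\ell$ may mix the features of a node, as a nodewise multilayer perceptron does. The upper bounds below cover both classes, while the constructions use this extra freedom. The depth $L$ counts graph convolutions.

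### A. Harmonics Generated by a GNN

A *profile* is a map $f:\Theta\to\mathbb R^F$. We expand it in harmonics as $f(\theta)=\sum_{|k|<n/2}\tilde f(k)e^{ik\theta}$ and put $\|f\|^2=\frac1n\sum_\theta|f(\theta)|^2=\sum_k|\tilde f(k)|^2$.

**Proposition 2 (Harmonic budget).** *Let $\Phi\in\mathcal N(L,C)$. There are profiles $f_\ell^\omega$, $\omega\in\mathcal F$, with $f_0^\omega=\cos$, such that $X_\ell(v)=f_\ell^\omega(2\pi\,\omega\cdot v)$ on input $x_\omega$. They satisfy*
$$\sum_kk^2|\tilde f_\ell^\omega(k)|^2\le2,\tag{2}$$
$$\|f_\ell^\omega-f_\ell^\nu\|\le\|f_{\ell-1}^\omega-f_{\ell-1}^\nu\|+\Big(\sum_{k\ne0}r_k^2\,|\tilde f_{\ell-1}^\omega(k)|^2\Big)^{1/2},\tag{3}$$
*where*
$$r_k:=\|H_\ell(\lambda(k\omega))-H_\ell(\lambda(k\nu))\|\le2\min\Big\{1,\frac{\pi C|k|\langle\omega-\nu\rangle}{\langle k\omega\rangle}\Big\}.\tag{4}$$
*The minimum is read as $1$ if $\langle k\omega\rangle=0$. For nonzero $\omega,\nu$,*
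$$|\mu(\omega)-\mu(\nu)|\le d\big(\Phi(S,x_\omega),\Phi(S,x_\nu)\big)\le\|f_L^\omega-f_L^\nu\|.\tag{5}$$

*Proof.* See Appendix A. ∎

Inequality (2) limits frequency mixing at every depth and width. The $k$th harmonic has amplitude $O(1/k)$, and all harmonics share one budget. By (5), our upper bounds hold for every nonexpansive permutation-invariant readout, including the mean.

### B. Resolution on Cycles

**Theorem 1 (Depth hierarchy).** *For $D=1$ and every $L\ge1$, $C>0$ and $\rho\in(0,1)$,*
$$m_L(N)\asymp N^{-\frac12-\frac1{2L}} .$$
*The lower bound is attained with $O(N)$ features.*

*Proof.* See Appendix B for the upper bound and Appendix C for the lower bound. ∎

Passing from $L$ to $L+1$ layers improves the margin by a factor of order $N^{1/(2L(L+1))}$. No increase in width or in the number of filter taps can replace that layer. The limiting exponent $1/2$ is a barrier even when a different network may be chosen for each pair of tones.

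**Corollary 1 (Square-root barrier).** *Let $D=1$ and $m>0$. There are at most $8\pi L^2C/m^2$ frequencies $\omega\in\mathcal T$ for which some network in $\mathcal N(L,C)$ has $|\mu(\omega+1/n)-\mu(\omega)|\ge m$.*

*Proof.* Put $t=m/(2\sqrt2L)$. By (2)–(5), such an $\omega$ satisfies
$$t\le\max_{1\le k<n/2}\min\Big\{\frac1k,\frac{\pi C}{n\langle k\omega\rangle}\Big\}.$$
Hence $n\langle k\omega\rangle\le\pi C/t$ for some $k\le1/t$. For each $1\le k<n$, the map $\omega\mapsto n\langle k\omega\rangle$ is a bijection from $\mathcal T$ to $\{1,\dots,(n-1)/2\}$. The count is therefore at most $\pi C/t^2$. ∎

This count does not depend on $N$. At fixed depth, a constant margin on a constant fraction of neighboring tones forces $C$ to grow linearly in $N$, just as it does for linear filters.

### C. Resolution on Grids

**Theorem 2 (Saturation at depth two).** *Let $D\ge2$. Then $m_1(N)\lesssim N^{-1}$, and for every $L\ge2$,*
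$$m_L(N)\asymp N^{-1/D}\quad(D\ge3),\qquad N^{-1/2}\lesssim m_L(N)\lesssim N^{-1/2}(\log N)^L\quad(D=2).$$
*The lower bounds are attained with two layers and $D$ features.*

*Proof.* See Appendix D. ∎

**Remark 2 (Stability of the constructions).** Our constructions use diagonal banks and one $2\times1$ bank. Every entry is a constant or a dilate $h(t\lambda)$ of a fixed function $h\in C_c^\infty(\mathbb R)$. With $g(\lambda)=\lambda h(\lambda)$,
$$(\lambda+\lambda')\frac{h(\lambda)-h(\lambda')}{\lambda-\lambda'}=2\,\frac{g(\lambda)-g(\lambda')}{\lambda-\lambda'}-h(\lambda)-h(\lambda').\tag{6}$$
The right side is bounded, so all dilates of $h$ are integral Lipschitz with one constant.

These networks are also stable without the factor $\sqrt N$ that appears in [4, Thm. 2]. Let $S$ and $E$ be any symmetric matrices. By (6), the derivative of $h(S)$ in the direction $ES+SE$ is $2Dg(S)[E]-h(S)E-Eh(S)$. Every $g\in C_c^\infty$ satisfies $\|g(A)-g(A')\|\le c_g\|A-A'\|$ for symmetric matrices of any size [14]. The derivative therefore has norm $\lesssim\|E\|$, and replacing $S$ by $tS$ covers the dilates. Integrating along $s\mapsto e^{sE}Se^{sE}$ and summing over layers gives
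$$\|\Phi(e^ESe^E,x)-\Phi(S,x)\|\lesssim\|E\|\,\|x\|.\tag{7}$$
To first order, $e^ESe^E$ is the relative perturbation $S+ES+SE$ of [4].

**Remark 3 (Polynomial filters and ReLUs).** Thms. 1 and 2 also hold for polynomial filters and nodewise ReLU networks with biases. Indeed, smooth responses are $C^1$ limits of polynomials on $[0,4D]$. On a cube, a 1-Lipschitz map is a uniform limit of 1-Lipschitz piecewise linear maps, by mollification, interpolation and rescaling. Continuous piecewise linear maps are ReLU networks [15]. For fixed $N$, these approximations change the margin arbitrarily little.

## IV. Discussions

**One digit per layer.** The exponent in Thm. 1 can be read off from the construction. Put $B\approx N^{1/L}$ and suppose that $\ell-1$ layers have located $\omega$ to within $B^{-(\ell-1)}$. Fractions with denominators near $K=B^{\ell/2}$ are about $B^{-\ell}$ apart, so about $B$ of them remain as candidates. The nonlinearity emits one harmonic per candidate, which (2) allows at amplitude $1/(K\sqrt B)$. A low-pass filter then reveals the correct candidate with margin $1/(K\sqrt B)=B^{-(\ell+1)/2}$. This is exactly the separation that the next 1-Lipschitz nonlinearity needs in order to choose its own list of harmonics. After $L$ layers, the margin is $B^{-(L+1)/2}$.

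**Margins and graph perturbations.** By (7), the network of Thm. 1 identifies each selected tone under all perturbations with $\|E\|\le cN^{-1/2-1/(2L)}$, for a small constant $c$. A dilation of this size carries a typical eigenvalue past about $N^{1/2-1/(2L)}$ of the original eigenvalues.

**The two largest eigenvalues.** The example in [4, Sec. IV] concerns the top of the spectrum. On the cycle, take $\omega=\frac{n-1}{2n}$ and $\nu=\frac{n-3}{2n}$. Their eigenvalues differ by $O(N^{-2})$, which bounds the margin of a filter bank. However, $\langle2\omega\rangle=1/n$ and $\langle2\nu\rangle=3/n$. Apply $\min\{x^2,1\}/2$, then a smooth high-pass filter with transition between $\lambda(1/n)$ and $2\lambda(1/n)$, then the absolute value. This gives $\mu(\omega)=0$ and $\mu(\nu)\gtrsim1$. The example is thus correct on the cycle, with a constant margin. Cor. 1 shows that only boundedly many neighboring pairs behave this way.

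**Exceptional frequencies.** For $L\ge4$, the restriction $\rho<1$ in Thm. 1 is necessary. Choose an odd $q\asymp n^{1/3}$ and an odd $s\in(1,n)$ with $qs=2np\pm1$ for an integer $p$. The frequencies $\omega,\nu=(s\pm1)/(2n)$ lie on opposite sides of the reduced fraction $p/q$, at distances $(1\pm1/q)/(2n)$. For $k>0$, there are three cases.

- If $k>n/(2q)$, then $r_k\le2\le4kq/n$.
- If $k\le n/(2q)$ and $q\nmid k$, then $\langle k\omega\rangle\ge1/(2q)$, so $r_k\lesssim kq/n$ by (4).
- If $k\le n/(2q)$ and $q\mid k$, then $\langle k\omega\rangle/\langle k\nu\rangle=1+O(1/q)$, so $r_k\lesssim1/q\le k/q^2$ by (1).

Thus $r_k\lesssim|k|n^{-2/3}$ for all $k$. By Prop. 2, this pair has margin $\lesssim N^{-2/3}$.

## V. Conclusions

We measured the resolution that frequency mixing adds to stable graph filters. On cycles, the optimal margin is $N^{-1/2-1/(2L)}$, so depth gives a strict hierarchy that stops short of a square-root barrier. On grids of dimension at least three, the second layer provides the whole gain up to constants. In both cases, GNNs beat linear filters polynomially, although their margin still vanishes as the graph grows. We have not determined the logarithmic factor in dimension two, or whether entrywise nonlinearities alone attain Thm. 1 with exactly $L$ layers. The proofs use translation symmetry, and the corresponding rates on irregular graphs remain open.

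## Appendix A. Harmonics Generated by a GNN

*Proof of Prop. 2.* Let $M_\ell^\omega$ multiply the $k$th harmonic of a profile by $H_\ell(\lambda(k\omega))$. It preserves real profiles because $\lambda$ is even. Define $f_\ell^\omega=\sigma_\ell(M_\ell^\omega f_{\ell-1}^\omega)$. The signal $v\mapsto e^{2\pi ik\omega\cdot v}$ is an eigenvector with eigenvalue $\lambda(k\omega)$, so the formula for $X_\ell$ follows by induction. The mean is nonexpansive and permutation invariant, and matching nodes of equal phase gives (5).

Both $M_\ell^\omega$ and $\sigma_\ell$ are nonexpansive and commute with shifts of $\theta$. Hence $\|f_\ell^\omega(\cdot+2\pi/n)-f_\ell^\omega\|$ is nonincreasing in $\ell$. By Parseval's identity,
$$\sum_k4\sin^2(\pi k/n)\,|\tilde f_\ell^\omega(k)|^2\le2\sin^2(\pi/n).$$
Since $|\sin(\pi k/n)|\ge2|k|/n$, the left side of (2) is at most $\pi^2/8<2$.

Inequality (3) follows from the nonexpansiveness of $\sigma_\ell$ and the identity
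$$M_\ell^\omega f_{\ell-1}^\omega-M_\ell^\nu f_{\ell-1}^\nu=M_\ell^\nu(f_{\ell-1}^\omega-f_{\ell-1}^\nu)+(M_\ell^\omega-M_\ell^\nu)f_{\ell-1}^\omega .$$
For (4), put $s=\sqrt{\lambda(k\omega)}$ and $s'=\sqrt{\lambda(k\nu)}$. Then $s\ge4\langle k\omega\rangle$ and $|s-s'|\le2\pi|k|\langle\omega-\nu\rangle$. By (1), we have $r_k\le2$ and, if $s>0$,
$$r_k\le2C\,\frac{|s^2-s'^2|}{s^2+s'^2}\le4C\,\frac{|s-s'|}{s}.\qquad∎$$

## Appendix B. Upper Bound on Cycles

Fix a network and a set $\mathcal A\subseteq\mathcal T$ with $|\mathcal A|\ge\rho|\mathcal T|$. Choose $\Delta_0\in(\rho/16,\rho/8]$ such that $n\Delta_0$ is a power of two. Split $1/n,2/n,\dots$ into consecutive groups of $n\Delta_0$ points. After the first group is discarded, at least $\rho n/4$ points of $\mathcal A$ remain, in fewer than $1/(2\Delta_0)$ groups. So $\mathcal A$ has density at least $\rho/2$ in some group $J\subset(\rho/16,5/8)$.

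A *scale* is a number $\Delta=2^j/n\le\Delta_0$ with $j\ge0$. The *$\Delta$-blocks* are the consecutive groups of $n\Delta$ points that partition $J$. Given a scale $\delta$, define
$$w_k(\omega)=\min\Big\{1,\frac{\delta}{\operatorname{dist}(\omega,k^{-1}\mathbb Z)}\Big\},\qquad |g|_\omega=\Big(\sum_{k\ne0}w_k(\omega)^2|\tilde g(k)|^2\Big)^{1/2}.$$
This is a seminorm on profiles, and $|g|_\omega\le\|g\|$. For $K=1,2,4,\dots$, let $P_K$ be the projection onto the harmonics $K\le|k|<2K$.

**Lemma 1.** *Let $I$ be a $\Delta$-block with $\delta\le\Delta\le1/K$, and let $g=P_Kg$ be a fixed profile. For $\omega$ uniform in $I$,*
$$\mathbb E\,|g|_\omega\lesssim\|g\|\,(\delta/\Delta)^{1/2}\Big[\min\{1,\delta K^2\}^{1/3}+(\delta/\Delta)^{1/3}\Big].$$

*Proof.* Let $Z\subset\mathbb R$ be an $\eta$-separated set. Put $w=\min\{1,\delta/\operatorname{dist}(\omega,Z)\}$ and $\epsilon=\delta(1/\eta+1/\Delta)$. We claim that $\mathbb P(w\ge t)\le9\epsilon/t$ for $0<t\le1$.

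Set $r=\delta/t\ge1/n$. The claim is trivial if $r>\Delta$. Otherwise, at most $1+3\Delta/\eta$ points of $Z$ lie within $r$ of $I$. Each is within $r$ of at most $3rn$ of the $n\Delta$ points of $I$, which proves the claim. Integrating the tail bound gives
$$\mathbb E\,w^{4/3}\lesssim\epsilon,\qquad \mathbb E\,w^{2/3}\lesssim\min\{1,\epsilon\}^{2/3}.$$

Taking $Z=k^{-1}\mathbb Z$ yields $\mathbb E\,w_k^{4/3}\lesssim\delta/\Delta$ for $0<|k|<2K$. Next take $Z$ to be all fractions with denominator below $2K$, which are $(2K)^{-2}$-separated. The resulting weight $W$ dominates these $w_k$, and $\mathbb E\,W^{2/3}\lesssim\min\{1,\delta K^2+\delta/\Delta\}^{2/3}$. Finally,
$$|g|_\omega\le W^{1/3}\Big(\sum_{k\neq 0}w_k^{4/3}|\tilde g(k)|^2\Big)^{1/2},$$
and the Cauchy–Schwarz inequality completes the proof. ∎

*Proof of the upper bound in Thm. 1.* Choose a $\delta$-block uniformly, and choose $\omega,\nu$ independently and uniformly in it. Put $V_\ell(\delta)=\mathbb E\|f_\ell^\omega-f_\ell^\nu\|$. We prove by induction that, at every scale,
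$$V_\ell(\delta)\lesssim\delta^{\alpha_\ell},\qquad \alpha_\ell=\frac{\ell+1}{2\ell}.\tag{8}$$
The profile $f_0^\omega$ has only the harmonics $\pm1$, and $\langle\omega\rangle\gtrsim1$ on $J$. So (3) and (4) give (8) for $\ell=1$.

Assume (8) for some $\ell<L$, and write $\alpha=\alpha_\ell\in(1/2,1]$ and $f^\omega=f_\ell^\omega$. By (3) and (4),
$$V_{\ell+1}(\delta)\lesssim\delta^\alpha+\mathbb E\,|f^\omega|_\omega .$$
Let $\bar f_\Delta^\omega$ be the average of these profiles over the $\Delta$-block containing $\omega$. Convexity, (8) and (2) give
$$\mathbb E\|f^\omega-\bar f_\Delta^\omega\|\lesssim\Delta^\alpha,\qquad \|P_K\bar f_\Delta^\omega\|\le\sqrt2/K.\tag{9}$$
Replacing $f^\omega$ by $\bar f_\delta^\omega$ therefore costs $O(\delta^\alpha)$. Discarding all bands with $K>\delta^{-\alpha}$ costs the same.

For $K\le\delta^{-\alpha}$, let $\Delta_K$ be the largest scale not exceeding $K^{-1/\alpha}$. Then $\delta\le\Delta_K\le1/K$. Also $\Delta_K^\alpha\asymp1/K$, because $\Delta_0\asymp1$. Write
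$$P_K\bar f_\delta^\omega=P_K\bar f_{\Delta_K}^\omega+\sum_{\delta\le\Delta<\Delta_K}P_K(\bar f_\Delta^\omega-\bar f_{2\Delta}^\omega).$$
There is one term for each scale $\Delta\in[\delta,\Delta_K]$. That term is constant on $\Delta$-blocks, and its expected norm is $\lesssim\Delta^\alpha$ by (9). Applying Lemma 1 on each block gives
$$V_{\ell+1}(\delta)\lesssim\delta^\alpha+\sum_{K\le\delta^{-\alpha}}\ \sum_{\delta\le\Delta\le\Delta_K}\Delta^\alpha(\delta/\Delta)^{1/2}\Big[\min\{1,\delta K^2\}^{1/3}+(\delta/\Delta)^{1/3}\Big].$$

Put $\beta=1-\frac1{2\alpha}\in(0,\frac12]$. Since $\alpha>1/2$, summing over $\Delta$ bounds the contribution of the first term in brackets by a constant times
$$\delta^{1/2}\sum_KK^{-\beta}\min\{1,\delta K^2\}^{1/3}\lesssim\delta^{(1+\beta)/2}=\delta^{1-1/(4\alpha)}=\delta^{\alpha_{\ell+1}}.$$
Here the summands decay geometrically on both sides of $K=\delta^{-1/2}$, because $0<\beta<2/3$.

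The second term in brackets contributes $O(\log^2(2/\delta))$ summands, each at most $\delta^{\min\{\alpha,5/6\}}$. Since $\alpha_{\ell+1}<\min\{\alpha,5/6\}$, this contribution and $\delta^\alpha$ are both $\lesssim\delta^{\alpha_{\ell+1}}$. This proves (8).

Now take $\delta=s/n$, where $s\in[4/\rho,8/\rho)$ is a power of two. Let $p$ be the density of $\mathcal A$ in the random $\delta$-block. The probability that $\omega,\nu$ are distinct elements of $\mathcal A$ is
$$\mathbb E(p^2-p/s)\ge\mathbb Ep\,(\mathbb Ep-1/s)\ge\rho^2/8.$$
By (5) and (8), some such pair has $|\mu(\omega)-\mu(\nu)|\le8\rho^{-2}V_L(\delta)\lesssim n^{-\alpha_L}$. ∎

## Appendix C. Lower Bound on Cycles

Set
$$\tau=\frac{1-\rho}{4L},\qquad B=(3n/\tau)^{1/L},\qquad K_\ell=B^{\ell/2}.$$
Then $B\to\infty$ with $n$, and $K_\ell\lesssim\sqrt n$ for $\ell\le L$. If $L\ge2$, cover $(0,1/2)$ by consecutive intervals of length $\tau/(8B)$. Obtain $\mathcal A$ from $\mathcal T$ by deleting every $\omega$ for which one of the following holds:

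1. $\langle4\omega\rangle<\tau$.
2. $L\ge2$ and $\omega$ lies within $\tau^2/(8B)$ of the right end of its interval.
3. $\langle k\omega\rangle\le1/K_\ell$ for some $2\le\ell\le L$ and $1\le k\le\tau K_\ell$.
4. $1/K_\ell<\langle k\omega\rangle<(1+\tau)/K_\ell$ for some $2\le\ell\le L$ and $1\le k\le K_\ell$.

Rules 1 and 2 delete a fraction at most $3\tau+o(1)$ of $\mathcal T$. Recall that $\omega\mapsto\langle k\omega\rangle$ permutes $\mathcal T$. For each $\ell$, rule 3 therefore deletes at most $\tau n$ points, and rule 4 at most $\tau n+K_\ell$. The total fraction deleted is at most $(4L-1)\tau+o(1)$, so $|\mathcal A|\ge\rho|\mathcal T|$.

For $\omega\in\mathcal A$ and $2\le\ell\le L$, let $q_\ell(\omega)$ be the least positive integer $q$ with $\langle q\omega\rangle\le1/K_\ell$. Dirichlet's approximation theorem and rule 3 give $\tau K_\ell<q_\ell(\omega)\le K_\ell$.

We partition $\mathcal A$ into nested *cells*. The level-1 cells are the nonempty intersections of $\mathcal A$ with the intervals above, or singletons if $L=1$. In both cases, distinct level-1 cells are at distance $\gtrsim1/B$. The level-$\ell$ cells are obtained by splitting each level-$(\ell-1)$ cell $I$ according to the value of $q_\ell$. Put $Q(I)=\{q_\ell(\omega):\omega\in I\}$.

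**Lemma 2.** *Let $2\le\ell\le L$ and let $I$ be a level-$(\ell-1)$ cell.*

*(a) $\langle q\omega\rangle\le\tau/4$ for all $q\in Q(I)$ and $\omega\in I$.*

*(b) Level-$\ell$ cells have diameter at most $2/(\tau B^\ell)$. In particular, level-$L$ cells are singletons.*

*(c) $|Q(I)|\lesssim B$.*

*Proof.* We use induction on $\ell$ and write $K=K_\ell$. We have
$$K\operatorname{diam}I\le\tau/8,\qquad K^2\operatorname{diam}I\lesssim B.$$
For $\ell=2$, this holds by construction. For $\ell\ge3$, it follows from (b) at the previous level, since $B^{1-\ell/2}\to0$.

Let $q=q_\ell(\omega_0)$ with $\omega_0\in I$, and let $p$ be the integer nearest to $q\omega_0$. For all $\omega\in I$, we have $|q\omega-p|\le1/K+\tau/8\le\tau/4$. This proves (a) and shows that $p$ is also the integer nearest to $q\omega$. If $q_\ell(\omega)=q$, it follows that $|\omega-p/q|\le1/(qK)\le1/(\tau K^2)$, which proves (b).

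The fraction $p/q$ is reduced, by minimality of $q$. Distinct elements of $Q(I)$ thus give distinct fractions, which are at least $K^{-2}$ apart. All lie within $1/(\tau K^2)$ of $I$. Hence $|Q(I)|\le1+K^2\operatorname{diam}I+2/\tau\lesssim B$. ∎

*Proof of the lower bound in Thm. 1.* Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $(-1-\tau,1+\tau)$. The letter $c$ denotes sufficiently small positive constants, independent of $n$. By (6), each bank below is $C$-integral Lipschitz.

Let $y_\ell(\omega,\theta)$ be the vector entering $\sigma_\ell$ at a node of phase $\theta$, on input $x_\omega$ with $\omega\in\mathcal A$. Write $x=\cos\theta$ and $x'=\cos\theta'$. We maintain the following property.

**(P$_\ell$)** The first coordinate of $y_\ell(\omega,\theta)$ is $c_\ell x$, with $c_\ell\asymp1$. If $\omega,\omega'$ lie in different level-$\ell$ cells, then for all phases
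$$|y_\ell(\omega,\theta)-y_\ell(\omega',\theta')|\gtrsim(|x|+|x'|)/K_{\ell+1}.$$

*Choosing a nonlinearity.* Suppose that (P$_\ell$) holds. For each level-$\ell$ cell $I$, let $z_I:[-1,1]\to\mathbb R^F$ satisfy
$$\operatorname{Lip}(z_I)\lesssim1,\qquad |z_I(x)|\lesssim|x|/K_{\ell+1}.\tag{10}$$
Consider the assignment $0\mapsto0$ and $y_\ell(\omega,\theta)\mapsto(x,z_I(x))$ for $\omega\in I$. Two images from the same cell differ by $O(|x-x'|)$. Two images from different cells differ by $O(|x-x'|+(|x|+|x'|)/K_{\ell+1})$. Each image has norm $O(|x|)$. By (P$_\ell$), the assignment is therefore well defined and $O(1)$-Lipschitz.

Kirszbraun's theorem [16] extends any Lipschitz map between subsets of Euclidean spaces to the whole space with the same constant. So there is an admissible $\sigma_\ell$ with
$$\sigma_\ell(y_\ell(\omega,\theta))=c\,(x,z_I(x)),\qquad\omega\in I.\tag{11}$$

*First layer.* Take $H_1(\lambda)=c\,(1,\lambda\phi(\lambda/4))^{\mathsf T}$, so that $y_1=c\,(x,\lambda(\omega)x)$. Rule 1 gives $\mathcal A\subset[\tau/4,1/2-\tau/4]$, where $\lambda'\gtrsim1$. For frequencies in different level-1 cells,
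$$|x|/B\lesssim|\lambda(\omega)-\lambda(\omega')|\,|x|\le|\lambda(\omega)x-\lambda(\omega')x'|+4|x-x'|.$$
The same bound holds for $|x'|/B$. Since $K_2=B$, (P$_1$) follows.

*Later layers.* Let $2\le\ell\le L$, assume (P$_{\ell-1}$), and write $K=K_\ell$. With $T_k$ the Chebyshev polynomials, put $\psi_k=T_k-T_{k+4}$. Then
$$\psi_k(\cos\theta)=\cos k\theta-\cos(k+4)\theta=2\sin2\theta\,\sin(k+2)\theta .$$
This gives $|\psi_k(x)|\le4|x|$ on $[-1,1]$. Differentiating and using $|\sin j\theta|\le j|\sin\theta|$ gives $|\psi_k'(x)|\le8(k+2)$.

Let $e_I$ be orthonormal vectors indexed by the level-$(\ell-1)$ cells, and define
$$z_I(x)=\bigg(\frac{|x|}K\,e_I,\ \Big(\frac{\mathbf 1[q\in Q(I)]}{K\sqrt B}\,\psi_{jq}(x)\Big)_{1\le q\le K,\ j=1,2}\bigg).$$
By Lemma 2(c), the second group has $O(B)$ nonzero entries. Each is $O(B^{-1/2})$-Lipschitz and has size at most $4|x|/(K\sqrt B)$. So (10) holds at level $\ell-1$, and we choose $\sigma_{\ell-1}$ by (11).

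Let $H_\ell$ be diagonal. Its response is $c\,\phi(\lambda/\lambda(j/K))$ on feature $(q,j)$ and $c$ on all other features. For large $n$, we have $\lambda((1+\tau)j/K)\ge(1+\tau)\lambda(j/K)$. The filter on feature $(q,j)$ therefore has gain $c$ at harmonic $k$ if $\langle k\omega\rangle\le j/K$, and gain zero if $\langle k\omega\rangle\ge(1+\tau)j/K$.

Let $\omega\in I$ and $q\in Q(I)$. Lemma 2(a) and rule 1 give
$$\langle jq\omega\rangle=j\langle q\omega\rangle,\qquad\langle(jq+4)\omega\rangle\ge\tau/2.$$
The harmonic $jq+4$ is thus removed. By rule 4, feature $(q,j)$ of $y_\ell(\omega,\theta)$ is exactly
$$\frac{c_\ell}{K\sqrt B}\ \mathbf 1\big[\langle q\omega\rangle\le1/K\big]\cos(jq\theta).\tag{12}$$

We now verify (P$_\ell$). If $\omega,\omega'$ lie in different level-$(\ell-1)$ cells, the features $|x|e_I/K$ give the required separation. Otherwise they lie in one cell $I$, and we may assume $q:=q_\ell(\omega)<q_\ell(\omega')$. By (12), the features $(q,1)$ and $(q,2)$ vanish for $\omega'$ at every phase. For $\omega$, one of them has size at least $c_\ell/(2K\sqrt B)$, because $\max\{|\cos u|,|\cos2u|\}\ge1/2$ for all $u$. Since $K\sqrt B=K_{\ell+1}$, (P$_\ell$) holds.

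*Output.* Choose $\sigma_L$ by (11) with $z_I(x)=|x|e_I/K_{L+1}$, where the $e_I$ are now indexed by the level-$L$ cells. These cells are singletons, and the mean of $|\cos\theta|$ over $\Theta$ is at least $1/2$. Distinct $\omega,\nu\in\mathcal A$ therefore satisfy
$$|\mu(\omega)-\mu(\nu)|\gtrsim1/K_{L+1}\asymp n^{-(L+1)/(2L)}.$$
Every layer has $O(n)$ features. ∎

## Appendix D. Resolution on Grids

Let $D\ge2$. Put $\kappa=1$ if $D\ge3$ and $\kappa=\log n$ if $D=2$. For $u:\mathbb Z_n^D\to\mathbb C^F$, write $|\nabla u(a)|^2=\sum_i|u(a+e_i)-u(a)|^2$. Let $d_k(a)=\operatorname{dist}(a,(n/k)\mathbb Z^D)$.

**Lemma 3.** *For $0<|k|<n/2$,*
$$\sum_a\frac{|u(a)|^2}{1+d_k(a)^2}\lesssim\kappa^2\sum_a\Big(|\nabla u(a)|^2+\frac{k^2}{n^2}|u(a)|^2\Big).$$

*Proof.* Put $R=n/(2|k|)>1$. For $g\in H_0^1(\{|y|<R\})$, the classical inequalities of Hardy and Leray [17], [18] state that
$$\int\frac{|g|^2}{|y|^2}\le\frac4{(D-2)^2}\int|\nabla g|^2\quad(D\ge3),\qquad\int\frac{|g|^2}{|y|^2\log^2(R/|y|)}\le4\int|\nabla g|^2\quad(D=2).$$
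In both cases, $\int|g|^2/(1+|y|^2)\lesssim\kappa^2\int|\nabla g|^2$. Let $U$ be Lipschitz on $[-R,R]^D$. Take $g=\chi U$, where $\chi=1$ for $|y|\le R/2$, $\chi=0$ for $|y|\ge R$, and $|\nabla\chi|\le2/R$. The weight is at most $4/R^2$ for $|y|\ge R/2$, so
$$\int_{[-R,R]^D}\frac{|U|^2}{1+|y|^2}\lesssim\kappa^2\int_{[-R,R]^D}\big(|\nabla U|^2+R^{-2}|U|^2\big).\tag{13}$$

Extend $u$ periodically and set $U(y)=\sum_{a\in\mathbb Z^D}u(a)\prod_i\zeta(y_i-a_i)$. Here $\zeta$ is the trapezoid equal to $1$ on $[-\frac14,\frac14]$ and to $0$ outside $[-\frac34,\frac34]$. Then $U=u(a)$ on the cube of side $1/2$ around $a$. Over one period, $\int|U|^2\le\sum|u|^2$ and $\int|\nabla U|^2\lesssim\sum|\nabla u|^2$. The cubes of side $2R$ centered on $(n/k)\mathbb Z^D$ tile $\mathbb R^D/n\mathbb Z^D$. Summing (13) over them proves the lemma. ∎

*Proof of Thm. 2.* The bound for $L=1$ follows from Prop. 1, since $\sigma_1$ and pooling do not increase $d$.

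*Upper bound.* Index profiles by $a=n\omega\in\mathbb Z_n^D$, and put
$$G_\ell^2=\frac1N\sum_a\sum_i\|f_\ell^{a+e_i}-f_\ell^a\|^2,\qquad G_0=0.$$
For neighboring frequencies, (4) gives $r_k^2\lesssim1/(1+d_k(a)^2)$. Use (3), apply Lemma 3 to $u(a)=\tilde f_{\ell-1}^a(k)$, and sum over $k$. With Parseval's identity and (2), this yields
$$G_\ell^2\lesssim G_{\ell-1}^2+\frac1N\sum_{k\ne0}\sum_a\frac{|\tilde f_{\ell-1}^a(k)|^2}{1+d_k(a)^2}\lesssim\kappa^2\big(G_{\ell-1}^2+n^{-2}\big).$$
Hence $G_L\lesssim\kappa^L/n$.

Suppose that the network separates $\mathcal A$ with margin $m$, and let $s=\lceil2N/|\mathcal A|\rceil\lesssim1$. The translates $\mathcal A+je_1$, $0\le j<s$, have total size at least $2N$. Their pairwise intersections therefore have total size at least $N$. For some $1\le j<s$, at least $N/s^2$ points $a$ thus satisfy $a,a+je_1\in\mathcal A$. By (5) and the triangle inequality,
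$$\frac{m^2}{s^2}\le\frac1N\sum_a\|f_L^{a+je_1}-f_L^a\|^2\le s^2G_L^2 .$$
So $m\lesssim\kappa^LN^{-1/D}$.

*Lower bound.* Let $\phi$ be as in Appendix C. Take $H_1=1$ and $\sigma_1(x)=c\,(T_k(x)-T_k(0))_{k=1}^D$, with $x$ first clipped to $[-1,1]$. Let $H_2$ be diagonal with response $c\lambda\phi(\lambda/(4D))$, and let $\sigma_2$ be the entrywise absolute value. Further layers are identities. The filter $H_2$ removes the constants $T_k(0)$, so
$$\mu(\omega)=c_n\Lambda(\omega),\qquad\Lambda(\omega)=\big(\lambda(\omega),\lambda(2\omega),\dots,\lambda(D\omega)\big),\qquad c_n\asymp1.$$

With $u_i=\cos2\pi\omega_i$, we have $\lambda(k\omega)=2D-2\sum_iT_k(u_i)$. Hence $\Lambda$ is an invertible affine function of the first $D$ power sums of the $u_i$. On the open simplex $0<\omega_1<\dots<\omega_D<1/2$, Newton's identities show that $\Lambda$ is injective. Its Jacobian is nonsingular there, by the Vandermonde determinant. So $\Lambda$ is bi-Lipschitz on every compact subset of the simplex.

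Choose a compact polytope occupying more than a fraction $\rho$ of the simplex, and let $\mathcal A$ be its intersection with $\mathcal T$. For large $n$, we have $|\mathcal A|\ge\rho|\mathcal T|$. Distinct points of $\mathcal A$ are at least $1/n$ apart, so the margin is $\gtrsim1/n=N^{-1/D}$. ∎

## References

[1] S. Mallat, "Group invariant scattering," *Comm. Pure Appl. Math.*, vol. 65, 2012.

[2] J. Bruna and S. Mallat, "Invariant scattering convolution networks," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 35, 2013.

[3] J. Andén and S. Mallat, "Deep scattering spectrum," *IEEE Trans. Signal Process.*, vol. 62, 2014.

[4] F. Gama, J. Bruna, and A. Ribeiro, "Stability properties of graph neural networks," *IEEE Trans. Signal Process.*, vol. 68, 2020; arXiv:1905.04497.

[5] S. Pfrommer, F. Gama, and A. Ribeiro, "Discriminability of single-layer graph neural networks," arXiv:2010.08847.

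[6] L. Ruiz, F. Gama, and A. Ribeiro, "Graph neural networks: Architectures, stability and transferability," arXiv:2008.01767.

[7] Z. Wang, L. Ruiz, and A. Ribeiro, "Geometric graph filters and neural networks: Limit properties and discriminability trade-offs," arXiv:2305.18467.

[8] V. Lostanlen, A. Cohen-Hadria, and J. P. Bello, "One or two components? The scattering transform answers," arXiv:2003.01037.

[9] M. Shayestehfar, "Nonlinear maps between irreducible representations in graph neural networks," arXiv:2610.41059.

[10] A. Najafgholizadeh and M. Afsharchi, "Approximation limits of spectral graph neural networks on periodic lattices," arXiv:2610.22713.

[11] T. Wiatowski and H. Bölcskei, "A mathematical theory of deep convolutional neural networks for feature extraction," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[12] P. X. Gallagher, "The large sieve," *Mathematika*, vol. 14, 1967.

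[13] H. Hassanieh, P. Indyk, D. Katabi, and E. Price, "Nearly optimal sparse Fourier transform," *Proc. STOC*, 2012.

[14] A. B. Aleksandrov and V. V. Peller, "Operator Lipschitz functions," *Russian Math. Surveys*, vol. 71, 2016.

[15] R. Arora, A. Basu, P. Mianjy, and A. Mukherjee, "Understanding deep neural networks with rectified linear units," *Proc. ICLR*, 2018.

[16] M. D. Kirszbraun, "Über die zusammenziehende und Lipschitzsche Transformationen," *Fund. Math.*, vol. 22, 1934.

[17] A. A. Balinsky, W. D. Evans, and R. T. Lewis, *The Analysis and Geometry of Hardy's Inequality*. Springer, 2015.

[18] J. Leray, "Étude de diverses équations intégrales non linéaires et de quelques problèmes que pose l'hydrodynamique," *J. Math. Pures Appl.*, vol. 12, 1933.
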